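# Limits of the Deep Parametric PDE Method: Sharp Rates for Basket Calls with One Hidden Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glau and Wunderlich showed that networks with one hidden layer make the loss of the deep parametric PDE method arbitrarily small. We determine the rate for their main example, the basket call on $d$ assets in the non-degenerate Black-Scholes model. With $m$ tanh neurons and polynomially bounded output weights, the least loss is $m^{-3/d+o(1)}$ for log-price inputs and $m^{-3+o(1)}$ for price inputs. This holds for fixed $d$ and any fixed number of parameters, with exact boundary data or without a boundary term. If each neuron may have its own activation function of unrestricted size, the exact exponents become $3/(d-1)$ (for $d\ge2$) and $6$ (with the boundary term). The two regimes differ in the cost of resolving the thin time layer in which the equation smooths the payoff.

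## 1 Introduction

A neural PDE solver is useful only if a network of moderate size can make its loss small. The deep parametric PDE method of Glau and Wunderlich [7] trains one network in time, state and parameters by minimising a least-squares residual. Their analysis shows that tanh networks with one hidden layer reach any prescribed loss, even for non-smooth payoffs, and that the loss with its boundary term controls the $L^2$-error. It gives no rate.

We ask how far this existence result can be improved for their own test problem, the European basket call. The answer depends on a choice that looks harmless: the network receives logarithmic asset prices. In these variables the kink of the payoff is curved, and the optimal rate deteriorates with every additional asset. If the same network receives the prices themselves, the exponent no longer depends on the dimension.

The kink alone does not determine the rate. A spatial frequency $R$ of the payoff decays within a time of order $R^{-2}$, and the network has to reproduce this decay. Since the decay takes place at the edge of the time interval, a network may try to exploit its freedom at negative times. We show that this does not improve the exponent when the neurons are polynomially bounded, and we compute the improvement when they are arbitrary.

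### 1.1 Literature Review

Upper bounds for option prices at a fixed maturity without the curse of dimensionality are proved in [5, 10, 12]. Under a non-degeneracy condition, Gonon [9] obtains such a bound with one hidden layer and log-price inputs. Residual bounds for Kolmogorov equations are given in [4], and dimension-independent rates for the deep networks of the parametric method in [8]. These are upper bounds only. For least-squares methods with shallow networks, Mao, Shi and Zhou [19] prove rates that are optimal over a Sobolev class among linear trial spaces.

Sharp rates for shallow networks are known for classes of functions [18, 22] and for radial functions [16, 20]. Candès [3] studies ridge expansions of functions with singularities. Lower bounds for specially constructed targets appear in [6, 13, 24]. We use the observation of Eldan and Shamir [6] that a windowed shallow network has its spectrum near a union of lines. Closest to our result on unrestricted neurons is Oskolkov's discovery [20] that colliding directions almost square the approximation rate for harmonic functions on a disc.

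We know of no earlier matching bounds for the space-time residual of an individual pricing problem with freely chosen inner weights.

### 1.2 Main Contribution

For the basket call, with all model data fixed and $m\to\infty$, we prove that the least loss is $m^{-3/D+o(1)}$ and the least squared $L^2$-error is $m^{-5/D+o(1)}$, with the following values of $D$.

| Input | tanh, polynomially bounded output weights | arbitrary smooth ridge functions |
|---|---|---|
| log-prices, $d\ge2$ | $d$ | $d-1$ |
| prices, or $d=1$ | $1$ | $1/2$ |

The boundary term uses the exact price. It may be omitted, except in the entry $1/2$.

- With log-prices, no width polynomial in $d$ and $1/\varepsilon$ guarantees loss $\varepsilon$, whatever the weights and smooth activations.
- The number of model parameters does not affect the exponent.
- In the first column, tuning the softplus localisation of [7] does not affect the exponent, as long as its parameter is at least polynomially small in $m$.
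- For the eight-asset example of [7], the width required in the first column falls from $\varepsilon^{-8/3+o(1)}$ to $\varepsilon^{-1/3+o(1)}$ when prices replace log-prices.

The results concern one hidden layer, the class in the convergence theorem of [7]. They do not apply to the deep architecture used in its experiments.

Section 2 gives the setting and the theorems. Section 3 decomposes the option price. Sections 4 and 5 treat the two columns of the table, and Section 6 concludes.

## 2 The Method and Its Approximation Rates

### 2.1 Basket Options in the Black-Scholes Model

Let $\Omega=(x_{\min},x_{\max})^d$, $\mathcal Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. We write $s_i=e^{x_i}$ and $\bar s=\frac1d\sum_i s_i$. The payoff is $g=(\bar s-K)_+$, where $x_{\min}<\log K<x_{\max}$.

The parameter $\mu$ ranges over a compact box $\mathcal P\subset\mathbb R^{n_\mu}$ with non-empty interior. The interest rate $r(\mu)$ and the covariance matrix $\Gamma(\mu)$ are smooth near $\mathcal P$, and $\Gamma$ is positive definite. This covers the parametrisation in [7] as well as full correlation matrices.

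The price is
$$u(t,x;\mu)=e^{-rt}\,\mathbb E\,g(x+Y_t),$$
where $Y_t$ is Gaussian with mean $t(r-\Gamma_{ii}/2)_i$ and covariance $t\Gamma$. It solves $\partial_tu+\mathcal Au=0$ with $u(0)=g$, where
$$\mathcal A=r-\sum_i\Big(r-\frac{\Gamma_{ii}}2\Big)\partial_{x_i}-\frac12\sum_{i,j}\Gamma_{ij}\partial_{x_i}\partial_{x_j}.$$

### 2.2 The Loss Function

For a fixed weight $c_{\rm bc}\ge0$, set
$$
\begin{aligned}
\mathcal L_\mu(v)&=\|\partial_tv+\mathcal Av\|_{L^2(\mathcal Q)}^2+\|v(0)-g\|_{L^2(\Omega)}^2+c_{\rm bc}\|v-u\|_{H^{1/2}(\Sigma)}^2,\\
\mathcal E_\mu(v)&=\|u-v\|_{L^2(\mathcal Q)}^2.
\end{aligned}
$$
The loss $\mathcal L$ and the squared error $\mathcal E$ are the integrals of these quantities over $\mathcal P$. We omit the constant volume factors used in [7]. The theory there takes $c_{\rm bc}=1$, and the experiments take $c_{\rm bc}=0$.

### 2.3 Neural Networks and Localisation

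The state input $X$ is either the vector $x$ of log-prices or the vector $s$ of prices. The trial functions are
$$
v=u_{\rm loc}+\sum_{j=1}^m\phi_j\big(w_j\cdot(t,X,\mu)\big),\qquad
u_{\rm loc}=\frac1\lambda\log\big(1+e^{\lambda(\bar s-Ke^{-rt})}\big).
$$
Here $u_{\rm loc}$ is the localisation of [7], with $\lambda>0$. The summands are called ridge functions. Their directions $w_j$ are never restricted.

For $A\ge0$ we consider three classes $\mathcal C_m^A\subset\mathcal R_m^A\subset\mathcal R_m$.

- In $\mathcal C_m^A$, $\phi_j=\beta_j\tanh(\cdot+b_j)$ with $|\beta_j|\le m^A$.
- In $\mathcal R_m^A$, $\phi_j\in C^\infty(\mathbb R)$ with $\sup|\phi_j|\le m^A$.
- In $\mathcal R_m$, $\phi_j\in C^\infty(\mathbb R)$ is arbitrary.

In the *curved case*, $X=x$ and $d\ge2$. In the *flat case*, $X=s$ or $d=1$. The kink is then the zero set of an affine function of $X$, namely $\ell=\bar s/K-1$ if $X=s$ and $\ell=x-\log K$ otherwise.

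### 2.4 Approximation Properties

Both theorems assert, for a sequence of classes $\mathcal V_m$, that
$$
\inf_{v\in\mathcal V_m}\mathcal L(v)=m^{-3/D+o(1)},\qquad
\inf_{v\in\mathcal V_m}\mathcal E(v)=m^{-5/D+o(1)}\qquad(m\to\infty).\tag{1}
$$

**Theorem 1.** Fix $A\ge0$, $\lambda>0$ and $c_{\rm bc}\ge0$. For $\mathcal V_m=\mathcal C_m^A$ and for $\mathcal V_m=\mathcal R_m^A$, (1) holds with $D=d$ in the curved case and with $D=1$ in the flat case. The lower bounds hold uniformly over $\lambda\ge m^{-A}$.

**Theorem 2.** Fix $\lambda>0$ and let $\mathcal V_m=\mathcal R_m$. In the curved case, (1) holds with $D=d-1$ for every $c_{\rm bc}\ge0$. In the flat case, it holds with $D=1/2$ for every $c_{\rm bc}>0$.

The proofs also apply if $u_{\rm loc}$ is replaced by zero, as in the convergence theorem of [7].

Throughout, $R$ is a large resolution parameter and $\delta\in(0,\frac1{2d+2})$ is fixed. A quantity is *negligible* if it is $O(R^{-N})$ for every $N$. Constants $c,C>0$ may depend on the fixed data and on $\delta$, but not on $m$, $R$, $\mu$ or the network. In an exponent $C\delta$, the constant depends only on $d$ and $n_\mu$. We write $\hat f(\xi)=\int f(X)e^{-i\xi\cdot X}dX$ and $\mathbf 1=(1,\dots,1)^\top$.

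## 3 Details Regarding the Option Price

We use the volume-preserving coordinates
$$
z=(x_i-x_d)_{i<d},\qquad y=\log\frac{\bar s}K=x_d+F(z),\qquad F(z)=\log\frac{1+\sum_ie^{z_i}}{dK}.
$$
In these coordinates $g=K(e^y-1)_+$.

An *atom* is a real Schwartz function $W(\tau,\eta,\nu)$ on $\mathbb R\times\mathbb R\times\mathbb R^q$ whose Fourier transform in $\eta$, written $\hat W(\tau,\omega,\nu)$, vanishes for $\omega$ outside a compact subset of $\mathbb R\setminus\{0\}$. A family of atoms is *bounded* if this subset is fixed and each Schwartz seminorm is bounded.

### 3.1 Decomposition into Scales

**Lemma 3.** On $\overline{\mathcal Q}\times\mathcal P$ we have
$$u=u_0+\sum_{\rho=1,2,4,\dots}u_\rho,\qquad u_\rho=\rho^{-1}W_\rho(\rho^2t,\rho y,z,\mu).$$
Here $u_0$ is smooth, the $W_\rho$ form a bounded family of atoms, and every term solves the PDE.

*Proof.* Let $\chi_0\in C_c^\infty(\mathbb R)$ equal one near zero, and put $G=\chi_0(y)K(e^y-1)_+$. Integration by parts gives, for $|\omega|\ge1/2$,
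$$\hat G(\omega)=-K\omega^{-2}+O(|\omega|^{-3}),\qquad|\hat G^{(j)}(\omega)|\le C_j|\omega|^{-2-j}.\tag{2}$$
For any fixed dyadic $\rho_0$, a dyadic partition of frequencies therefore yields
$$K(e^y-1)_+=G_0(y)+\sum_{\rho\ge\rho_0}\rho^{-1}G_\rho(\rho y).$$
The $\hat G_\rho$ are supported in $\frac12\le|\omega|\le2$ and bounded in every $C^j$. The function $G_0$ is smooth, and all its derivatives are $O(1+e^y)$. Let $u_0$ and $u_\rho$ be the prices of these payoffs, with $u_\rho=0$ for $1\le\rho<\rho_0$.

Derivatives of a Gaussian expectation with respect to the mean and covariance are expectations of derivatives of the integrand. Hence $u_0$ is smooth up to $t=0$.

Since $y(x+a\mathbf 1)=y(x)+a$, the function
$$J_\rho(z,w)=\rho\big(y(x+w/\rho)-y(x)\big)=\int_0^1w\cdot\nabla y(x+\vartheta w/\rho)\,d\vartheta$$
depends on $x$ only through $z$. All derivatives of $\nabla y$ are bounded, so all derivatives of $J_\rho$ are $O(1+|w|)$, uniformly in $\rho$.

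As in [1], we split off a common factor. Choose $\gamma>0$ such that $\Gamma'=\Gamma-2\gamma\mathbf 1\mathbf 1^\top$ is positive definite near $\mathcal P$. Then $u_\rho$ has the stated form, with
$$\hat W_\rho(\tau,\omega,z,\mu)=\hat G_\rho(\omega)\,e^{-(\gamma\omega^2+r/\rho^2)\tau}\;\mathbb E\,e^{i\omega J_\rho(z,Y')},$$
where $Y'$ is Gaussian with mean $\tau\rho^{-1}(r-\Gamma_{ii}/2)_i$ and covariance $\tau\Gamma'$.

Each derivative of the expectation grows at most polynomially in $\tau\ge0$, uniformly in $\rho$. If $|r|/\rho_0^2\le\gamma/8$, the exponential factor is at most $e^{-\gamma\tau/8}$. It remains to cut off in $(z,\mu)$ and to extend to $\tau<0$ by Seeley's operator [21]. Neither step enlarges the support in $\omega$. ∎

All $\partial_{x_i}y$ are bounded below by a positive constant on $\overline\Omega$. Thus $\{|y|\le\varepsilon\}$ has measure $O(\varepsilon)$ in $\Omega$ and in $\partial\Omega$. For $d=1$ the latter holds because $y\ne0$ on $\partial\Omega$. Lemma 3 now gives
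$$
\|u_\rho\|_{L^2(0,T;H^j(\Omega))}\le C_j\rho^{j-5/2},\qquad
\|\partial_t^ju_\rho(t)\|_{L^2(\Omega)}\le C_j\rho^{2j-3/2}.\tag{3}
$$
Likewise, the norms of $u_\rho$ in $L^2(\Sigma)$ and $H^1(\Sigma)$ are $O(\rho^{-5/2})$ and $O(\rho^{-1/2})$. By interpolation, its norm in $H^{1/2}(\Sigma)$ is $O(\rho^{-3/2})$.

The truncation $u^R=u_0+\sum_{\rho\le R}u_\rho$ solves the PDE exactly. Summing over $\rho>R$, we obtain
$$\mathcal L(u^R)\le CR^{-3},\qquad\mathcal E(u^R)\le CR^{-5}.\tag{4}$$

### 3.2 The Spectrum of the Payoff

Let $d\ge2$. The Hessian of $F$ is positive definite, and $\nabla F$ is a diffeomorphism onto the simplex $S=\{\theta:\theta_i>0,\ \sum_i\theta_i<1\}$. Put $z_\theta=(\nabla F)^{-1}(\theta)$ and $F^*(\theta)=\theta\cdot z_\theta-F(z_\theta)$. For $a\in C_c^\infty(\mathbb R^{d-1})$, let
$$I_a(k,\xi')=\int a(z)e^{i(kF(z)-\xi'\cdot z)}dz.$$

We use the standard estimates of non-stationary and stationary phase [15, Section 7.7], [23, Section 1.1]. If $\Theta$ is a neighbourhood of $\nabla F(\operatorname{supp}a)$, then
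$$|I_a(k,\xi')|\le C_N(1+|k|+|\xi'|)^{-N}\qquad\text{for }\xi'\notin k\Theta.\tag{5}$$
For $k\ge1/2$ and $\theta$ in a compact subset of $S$,
$$
I_a(k,k\theta)=k^{-(d-1)/2}e^{-ikF^*(\theta)}\tilde a(k,\theta),\qquad
\tilde a(k,\theta)=c_0(\theta)a(z_\theta)+O(1/k).\tag{6}
$$
The function $c_0$ is smooth, nowhere zero and independent of $a$. All derivatives $(k\partial_k)^j\partial_\theta^\alpha\tilde a$ are bounded. For fixed support, each of these bounds is controlled by a $C^j$-norm of $a$.

**Lemma 4.** Let $D$ be as in Theorem 1. There are a smooth cut-off $\chi$, compactly supported in the open cube of inputs $X$, and sets $Z_R\subset\{cR\le|\xi|\le CR\}$ such that
$$|Z_R|\asymp R^D,\qquad|\widehat{\chi g}|^2\ge cR^{-3-D}\quad\text{on }Z_R.$$
In the curved case $Z_R=RZ_1$, and there is $\chi_1\in C_c^\infty(\Omega)$, equal to one near $\operatorname{supp}\chi$, such that for all $\xi$
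$$
|\widehat{\chi g}|^2\le C(1+|\xi|)^{-d-3},\qquad
\operatorname{Re}\big(\widehat{\chi_1g}\,\overline{\widehat{\chi g}}\big)\ge|\widehat{\chi g}|^2-C(1+|\xi|)^{-d-4}.\tag{7}
$$

*Proof.* All cut-offs take values in $[0,1]$ and equal one near the point $x=(\log K)\mathbf 1$.

In the flat case, complete $\ell$ to affine coordinates and take a product cut-off. The estimate (2) also holds with $K\ell_+$ in place of $K(e^y-1)_+$. So $|\widehat{\chi g}|\ge cR^{-2}$ when the frequency dual to $\ell$ lies in $[R,2R]$ and the other frequencies lie in a small fixed ball.

In the curved case take $\chi=\chi_0(y)a(z)$. With $k=\sum_i\xi_i$ and $\xi'=(\xi_i)_{i<d}$, we have
$$\widehat{\chi g}(\xi)=\hat G(k)I_a(k,\xi').$$
Let $Z_R$ be given by $k\in[R,2R]$ and $\xi'/k$ in a small ball about $\nabla F(0)$. The bounds on $|\widehat{\chi g}|$ follow from (2), (5) and (6), with conjugation for $k<0$.

Take $\chi_1$ of the same product form, with $z$-factor $a_1$. By (5) it suffices to consider $\theta=\xi'/k$ in a compact subset of $S$. Up to $O(|k|^{-d-4})$, the two products in the second inequality of (7) equal $K^2|c_0(\theta)|^2|k|^{-d-3}$ times $(a_1a)(z_\theta)$ and $a(z_\theta)^2$, respectively. Finally, $a_1a=a\ge a^2$. ∎

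### 3.3 Atoms in the Input Variables

Next we make the arguments of the atoms affine in the inputs. For $\theta\in S$ put $\ell_\theta=x_d+\theta\cdot z-F^*(\theta)$.

**Lemma 5.** Up to an error negligible in $C^2(\overline{\mathcal Q}\times\mathcal P)$, the function $u^R-u_{\rm loc}$ is a sum of terms $V(\tau,\eta,\nu)$ from a bounded family of atoms. The terms are:

- (a) one term with $\tau=\eta=0$ and $\nu=(t,X,\mu)$;
- (b) in the flat case, one term for each dyadic $\rho\le R$, with $\tau=\rho^2t$, $\eta=\rho\ell$ and $\nu=(X,\mu)$;
- (c) in the curved case, one term for each dyadic $\rho\le R$ and each $\theta\in R^{-1-\delta}\mathbb Z^{d-1}$ in a fixed compact subset of $S$, with $\tau=\rho^2t$, $\eta=\rho\ell_\theta$ and $\nu=\mu$.

We use the following consequence of Poisson summation. If $\|\partial^\alpha f\|_{L^1}\le C_\alpha R^C\prod_i\Lambda_i^{\alpha_i}$ for all $\alpha$, then the trapezoidal rule with steps $R^{-\delta}/\Lambda_i$ integrates $f$ with negligible error.

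*Proof.* For $d=1$ and $X=x$, Lemma 3 already gives (b).

For $X=s$ we have $y=\log(1+\ell)$, and $z$ is a smooth function of $X$. Let $\chi_2\in C_c^\infty((-1,\infty))$ equal one on the range of $\ell$. After a cut-off in $X$, the functions
$$\chi_2(\eta/\rho)\,W_\rho\big(\tau,\rho\log(1+\eta/\rho),z(X),\mu\big)$$
are bounded in the Schwartz space. Their transform at frequency $\omega'$ is an integral over $(\omega,\ell)$ with phase $\rho(\omega\log(1+\ell)-\omega'\ell)$. For $\omega'$ outside a fixed compact subset of $\mathbb R\setminus\{0\}$, the $\ell$-derivative of this phase has modulus at least $c\rho(1+|\omega'|)$. Removing these frequencies by an even smooth cut-off gives (b). By integration by parts, the remainder is $O(\rho^{-N})$ with all derivatives, for every $N$.

In the curved case write
$$u_\rho=\frac1{\pi\rho}\operatorname{Re}\int_0^\infty\hat W_\rho(\rho^2t,\omega,z,\mu)\,e^{i\rho\omega(x_d+F(z))}d\omega.$$
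With $k=\rho\omega$ and $a=\hat W_\rho(\tau,\omega,\cdot,\mu)$, Fourier inversion gives
$$a(z)e^{ikF(z)}=\Big(\frac k{2\pi}\Big)^{d-1}\int I_a(k,k\theta)e^{ik\theta\cdot z}d\theta.$$
By (5) we can insert a fixed cut-off from $C_c^\infty(S)$, again with a remainder $O(\rho^{-N})$ in every $C^j$. By (6) the main term is
$$\rho^{(d-3)/2}\int V_\rho(\rho^2t,\rho\ell_\theta,\mu,\theta)\,d\theta,$$
where the $V_\rho$ form a bounded family of atoms. Each $\theta$-derivative costs a factor $O(R)$, so the trapezoidal rule with step $R^{-1-\delta}$ yields (c). The scalar prefactors are at most one and can be absorbed in the atoms.

In both cases, the sum $f$ of $u_0-u_{\rm loc}$ and the remainders is bounded in every $C^j$, uniformly in $R$. Extend it to a smooth function of $(t,X,\mu)$ with fixed compact support, preserving these bounds. Take $V=V_0(\tau,\eta)f(\nu)$, where $V_0$ is an atom with $V_0(0,0)=1$. This gives (a). ∎

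For a fixed $M$, all these atoms are evaluated in the region
$$B_R=\{0\le\tau\le MR^2,\ |\eta|\le MR,\ |\nu|_\infty\le M\}.$$

### 3.4 Stability

Without a boundary term the loss does not control the error. It does control the error up to a function that is smooth in the interior.

**Lemma 6.** Let $\Omega'\Subset\Omega$ and let $v$ be smooth on $\overline{\mathcal Q}$. Then $u-v=f_1+f_2$, where for every $j$
$$
\|f_1\|^2_{L^2(0,T;H^1(\Omega))}\le C\mathcal L_\mu(v),\qquad
\|f_2\|^2_{L^2(0,T;H^j(\Omega'))}\le C_j\big(\mathcal L_\mu(v)+\mathcal E_\mu(v)\big).
$$
If $c_{\rm bc}>0$, then also $\mathcal E_\mu(v)\le C\mathcal L_\mu(v)$.

*Proof.* Extend the interior and initial residuals of $u-v$ by zero, and let $f_1$ solve the Cauchy problem on $\mathbb R^d$ with these data. The energy estimate gives the first bound. The function $f_2$ solves the homogeneous equation in $\mathcal Q$ with zero initial values. The coefficients are constant, so repeated local energy estimates for its spatial derivatives give the second bound.

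The last claim corresponds to [7, Theorem 2], which is stated for smooth domains. On the cube, let $\varphi$ solve the backward adjoint equation with source $u-v$ and zero terminal and boundary values. On convex domains the Dirichlet problem has $H^2$-regularity [11, Theorem 3.2.1.2]. Hence the norm of $\varphi$ in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ is at most $C\mathcal E_\mu^{1/2}$. This bounds $\varphi(0)$ in $L^2(\Omega)$ and $\nabla\varphi$ in $L^2(\Sigma)$. Green's formula gives $\mathcal E_\mu\le C\mathcal L_\mu^{1/2}\mathcal E_\mu^{1/2}$. ∎

## 4 Networks with Bounded Weights

We prove Theorem 1 in two steps. First we construct the networks, and then we show that their exponent cannot be improved.

### 4.1 Construction

We discretise a ridgelet-type integral (compare [3]) on a graded mesh of speeds.

**Lemma 7.** Each atom of a bounded family can be approximated, with negligible error in $C^2(B_R)$, by $O(R^{1+C\delta})$ tanh neurons with output weights of modulus at most one.

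*Proof.* In the full Fourier inversion formula for $V$, write the frequency as $\omega(p,1,w)$. This gives
$$V(\tau,\eta,\nu)=\iint H(p,w,\eta+p\tau+w\cdot\nu)\,dp\,dw.\tag{8}$$
Since $|\omega|$ is bounded above and below, $H$ is a Schwartz function. Its spectrum in the last variable lies in a fixed compact subset of $\mathbb R\setminus\{0\}$. There the Fourier transform of $\tanh$ equals $-i\pi/\sinh(\pi\omega/2)$, which is smooth and non-zero. Dividing by it gives a Schwartz function $\beta$ with
$$H(p,w,\upsilon)=\int\beta(p,w,b)\tanh(\upsilon-b)\,db.\tag{9}$$

In (8) substitute $p=R^{-1}\sinh\vartheta$. Then $|p^{(j)}|\le p'\le|p|+R^{-1}$ for all $j$. Writing $\upsilon=\eta+p\tau+w\cdot\nu$, we have on $B_R$
$$|p^{(j)}\tau|\le|\upsilon|+C|w|+2MR.$$
The decay of $H$ absorbs powers of $p$, $w$ and $\upsilon$. Thus each $\vartheta$-derivative of the integrand costs a factor $O(R)$, and each $w$-derivative costs $O(1)$. The same holds after differentiation in $(\tau,\eta,\nu)$.

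Apply the trapezoidal rule with step $R^{-1-\delta}$ in $\vartheta$ and step $R^{-\delta}$ in $w$. Then apply it to (9) with step $R^{-\delta}$. Discard the nodes where $|p|$, $|w|$ or $|b|$ exceeds $R^\delta$. All errors are negligible. The remaining nodes satisfy $|\vartheta|\le C\log R$, so their number is $O(R^{1+C\delta})$. Their weights are $O(R^{-1})$. ∎

*Proof of the upper bounds in Theorem 1.* Lemma 5 produces $O(R^{(D-1)(1+\delta)}\log R)$ atoms. By Lemma 7, a trial function with $O(R^{D+C\delta})$ neurons approximates $u^R$ with negligible error in $C^2$. It therefore satisfies (4). Since $\delta$ is arbitrary, the claim follows. ∎

### 4.2 Lower Bound

The key fact is that a function with a thin spectrum cannot concentrate at the end of a half-line unless it is very large on the other half-line. Put
$$
\psi_R(t)=\sqrt2\,R\,e^{-R^2t}\,1_{t>0},\qquad
h_R(E)=\frac1\pi\int_E\frac{R^2}{R^4+\sigma^2}\,d\sigma.
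$$
The use of harmonic measure is classical in uncertainty principles of Logvinenko-Sereda type [14].

**Lemma 8.** For $f\in L^2(\mathbb R)$, measurable $E\subset\mathbb R$ and $\Lambda\ge1$,
$$
|\langle f,\psi_R\rangle|\le\sqrt{2h_R(E)\log\Lambda}\;\|f\|_{L^2(0,\infty)}+\|\hat f\|_{L^2(\mathbb R\setminus E)}+\Lambda^{-1}\|f\|_{L^2(\mathbb R)}.
$$

*Proof.* Let $O$ be the outer function on the lower half-plane with boundary modulus $\Lambda^{-1}$ on $E$ and one elsewhere. Normalise it so that $O(-iR^2)=\Lambda^{-h_R(E)}$.

Define $\psi$ by $\hat\psi=O\hat\psi_R$. It is supported in $[0,\infty)$, and $\|\psi\|\le\|\psi_R\|=1$. Since $|\hat\psi_R|^2/(2\pi)$ is the Poisson kernel at $-iR^2$, we have $\langle\psi,\psi_R\rangle=\Lambda^{-h_R(E)}$. Hence
$$\|\psi-\psi_R\|^2\le2-2\Lambda^{-h_R(E)}\le2h_R(E)\log\Lambda.$$
This bounds $|\langle f,\psi_R-\psi\rangle|$ by the first term. Parseval's identity bounds $|\langle f,\psi\rangle|$ by the other two. ∎

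*Proof of the lower bounds in Theorem 1.* Define $R$ by $m=R^{D-(d+1)\delta}$. Fix $v\in\mathcal R_m^A$, $\lambda\ge m^{-A}$ and $\mu$. We work in the coordinates $X$, with $\chi$ and $Z_R$ from Lemma 4.

In these coordinates $\mathcal A$ has smooth coefficients. Testing the PDE gives
$$\partial_t\widehat{\chi u}(t,\xi)=\sum_{|\alpha|\le2}\xi^\alpha\,\widehat{\chi_\alpha u}(t,\xi),\tag{10}$$
where the $\chi_\alpha$ are smooth and supported in $\operatorname{supp}\chi$, with bounds uniform in $\mu$. Below, $\chi'$ ranges over $\chi$ and the $\chi_\alpha$. Let $\zeta\in C_c^\infty((-T,T))$ satisfy $0\le\zeta\le1$ and equal one near zero. The formula for $v$ also makes sense at negative times, so for $\xi\in Z_R$ we can set
$$f_\xi(t)=\zeta(t)\,\widehat{\chi'v}(t,\xi).$$
Its $L^2(\mathbb R)$-norm is at most $Cm^{A+1}$.

*Step 1: the spectrum of $f_\xi$.* Each ridge function determines a line through the origin in the space of frequencies $(\sigma,\xi)$. For a constant function choose any line. Integrate by parts in a direction orthogonal to this line. The transform of the ridge function multiplied by $\zeta\chi'$ is then at most $C_Nm^A\operatorname{dist}^{-N}$, where $\operatorname{dist}$ is the distance to the line.

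The contribution of the localisation is $\zeta(t)\int u_{\rm loc}(t,x)\varphi_\xi(x)\,dx$, where $\varphi_\xi$ has fixed compact support and $\|\varphi_\xi\|_{C^j}\le C_jR^j$. With $\operatorname{sp}(a)=\log(1+e^a)$, we have
$$u_{\rm loc}(t,x-rt\mathbf 1)=\lambda^{-1}\operatorname{sp}\big(\lambda e^{-rt}(\bar s-K)\big),\qquad|(a\partial_a)^j\operatorname{sp}(a)|\le C_j(1+|a|).$$
After this change of variables, the $j$-th time derivative of the contribution is seen to be at most $C_j(1+\lambda^{-1})R^j$. Its transform is therefore negligible for $|\sigma|\ge R^{3/2}$.

Let $E_\xi$ consist of all $\sigma$ such that $|\sigma|\le R^{3/2}$, or $|\sigma|\ge R^3$, or $(\sigma,\xi)$ lies within $R^\delta$ of one of the $m$ lines. Then $\|\hat f_\xi\|_{L^2(\mathbb R\setminus E_\xi)}$ is negligible.

*Step 2: the spectrum is thin.* On $\mathbb R\times Z_R$,
$$\frac{R^2}{R^4+\sigma^2}\le\frac{CR^2}{R^4+|(\sigma,\xi)|^2}.$$
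The right side has integral at most $CR^{d\delta}$ over a tube of radius $R^\delta$ about any line through the origin. So the mean of $h_R(E_\xi)$ over $Z_R$ is at most
$$CR^{-1/2}+CmR^{d\delta-D}\le CR^{-\delta}.$$
Consequently $h_R(E_\xi)\le CR^{-\delta}$ on a set $Z'\subset Z_R$ of at least half the volume.

Apply Lemma 8 to $f_\xi$, with $\Lambda$ a large fixed power of $R$, and write $v=u-(u-v)$ for $t>0$. With norms in $L^2(0,T)$, we obtain uniformly on $Z'$
$$|\langle\zeta\,\widehat{\chi'u},\psi_R\rangle|\le o(1)\|\widehat{\chi'u}\|+2\|\widehat{\chi'(u-v)}\|+CR^{-d-3}.\tag{11}$$

*Step 3: comparison with the payoff.* Integrate $\partial_t(\zeta e^{-R^2t}\widehat{\chi u})$ over $t>0$ and use (10). This gives
$$|\widehat{\chi g}(\xi)|\le CR\sum_{\chi'}|\langle\zeta\,\widehat{\chi'u},\psi_R\rangle|+Ce^{-cR^2}.$$
Write $[f]^2=\sum_{\chi'}\int_{Z_R}\|\widehat{\chi'f}\|^2d\xi$. Square the last inequality and integrate over $Z'$. Lemma 4 and (11) yield
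$$cR^{-5}\le o(1)[u]^2+C[u-v]^2.$$
By (3), $[u_\rho]\le C\rho^{-5/2}\min(1,\rho/R)^3$, so $[u]^2\le CR^{-5}$. Hence $[u-v]^2\ge cR^{-5}$.

Plancherel's theorem now gives $\mathcal E_\mu(v)\ge cR^{-5}$. Lemma 6 gives, for $j\ge1$,
$$cR^{-5}\le C_j\big(R^{-2}\mathcal L_\mu(v)+R^{-2j}\mathcal E_\mu(v)\big).$$
Since $\mathcal E_\mu(v)\le Cm^{2A+2}$, a large $j$ yields $\mathcal L_\mu(v)\ge cR^{-3}$. Integrate over $\mathcal P$ and recall that $\delta$ is arbitrary. ∎

## 5 Networks with Unrestricted Neurons

We now prove Theorem 2, again starting with the constructions. Both use colliding directions, as in [20].

**Lemma 9.** Let $\upsilon,\nu_1,\dots,\nu_q$ be affine functions of the inputs. Let $f=\sum_\alpha\nu^\alpha f_\alpha(\upsilon)$, where $0\le\alpha_i\le n_i$ and $f_\alpha\in C^\infty(\mathbb R)$. Then $f$ is a $C^2$-limit, on compact sets, of sums of $\prod_i(n_i+1)$ smooth ridge functions.

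*Proof.* Choose $\Phi_\alpha$ with $\Phi_\alpha^{(|\alpha|)}=f_\alpha$. Then $\nu^\alpha f_\alpha(\upsilon)=\partial_w^\alpha\Phi_\alpha(\upsilon+w\cdot\nu)|_{w=0}$. Replace the derivatives by forward differences on the common grid $\varepsilon\prod_i\{0,\dots,n_i\}$. Collect the terms with equal $w$ and let $\varepsilon\to0$. ∎

### 5.1 Construction in the Flat Case

We use a wave that leaves the spatial domain quickly. The time profile then has to be approximated only on a short interval.

**Lemma 10.** Each atom of a bounded family can be approximated, with negligible error in $C^2(B_R)$, by $O(R^{1/2+C\delta})$ smooth ridge functions.

*Proof.* Put $\upsilon=\eta+\tau$ and regard $V$ as a Schwartz function of $(\tau,\upsilon,\nu)$. Multiply it by a smooth cut-off in $\upsilon$ that equals one for $|\upsilon|\le R$ and vanishes for $|\upsilon|\ge2R$. The error is negligible. On the support of the cut-off in $B_R$ we have $0\le\tau\le M'R$, where $M'=M+2$.

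For fixed $\upsilon$, expand in Chebyshev polynomials on $[0,M'R]\times[-M,M]^q$. Under the substitution $\tau=M'R\sin^2(\vartheta/2)$,
$$|\tau'|\le C\sqrt{R\tau},\qquad|\tau^{(j)}|\le CR\le CR^{j/2}\quad(j\ge2).$$
Since $V$ decays rapidly in $\tau$, each $\vartheta$-derivative costs a factor $O(\sqrt R)$. Derivatives in the other variables cost $O(1)$.

Truncation at degree $R^{1/2+\delta}$ in $\tau$ and degree $R^\delta$ in each $\nu_i$ therefore has negligible error. This holds in $C^2$, because derivatives of Chebyshev polynomials grow polynomially with the degree. The coefficients are smooth in $\upsilon$ and vanish for $|\upsilon|\ge2R$. Lemma 9 completes the proof. ∎

Together with Lemma 5 and (4), this proves the upper bounds of Theorem 2 in the flat case.

### 5.2 Construction in the Curved Case

Here different atoms share their directions. Waves that decay in time are obtained by analytic continuation from real directions on a parabola. The representation of evanescent waves by real plane waves is known from [2]. We use a Carleman-type formula to control the coefficients.

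**Lemma 11.** Fix $\rho$ and $\theta_2,\dots,\theta_{d-1}$. The sum over $\theta_1$ of the terms in Lemma 5(c) can be approximated, with negligible error in $C^2(\overline{\mathcal Q}\times\mathcal P)$, by $O(R^{1+C\delta})$ smooth ridge functions.

*Proof.* Consider one term $V(\tau,\eta,\mu)$. We have $c\le\theta_1<1$. Put $p_*=3+i\sqrt{\theta_1}$.

*Step 1: expansion into decaying waves.* Let $L_n$ be the Laguerre polynomials. For $\omega>0$ expand
$$e^{-3i\omega\tau}\hat V(\tau,\omega,\mu)=\sum_{n\ge0}a_n(\omega,\mu)\,L_n\big(2\sqrt{\theta_1}\,\omega\tau\big)e^{-\sqrt{\theta_1}\,\omega\tau},\qquad\tau\ge0.$$
The orthonormal basis $L_n(t)e^{-t/2}$ consists of eigenfunctions of $-\partial_tt\partial_t+t/4$ with eigenvalues $n+\frac12$. This operator is symmetric on Schwartz functions on $[0,\infty)$. Hence the $a_n$ decay faster than any power of $n$ in every $C^j$. The $j$-th derivative of $L_n(t)e^{-t/2}$ is bounded by $(n+1)^j$. So we may truncate at $n\le R^\delta$.

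Fix $\kappa<1$ with $\kappa(1+\delta)>1$. Let $\chi_3\in C_c^\infty((0,\infty))$ be of Gevrey order $1/\kappa$ and equal to one on the positive spectrum of the atoms. Replace each $a_n$ by $\chi_3(\omega)$ times its Chebyshev truncation of degree $R^\delta$, taken on a fixed box containing $\operatorname{supp}\chi_3\times\mathcal P$. Sorting by powers of $\omega$ gives, with negligible error in $C^2(B_R)$,
$$
V\approx\operatorname{Re}\sum_{j\le2R^\delta}P_j(\tau,\mu)\,f_j(\eta+p_*\tau),\qquad
f_j(\upsilon)=\int\omega^j\chi_3(\omega)e^{i\omega\upsilon}d\omega.
$$
The $P_j$ are polynomials of degree at most $R^\delta$ in each variable. Their norms in $C^2(B_R)$ are at most $\exp(CR^\delta\log R)$. The $f_j$ are entire. The compact support and the Gevrey regularity of $\chi_3$ give, respectively,
$$
|f_j(\upsilon)|\le C^{j+1}e^{C\max(0,-\operatorname{Im}\upsilon)}\quad(\upsilon\in\mathbb C),\qquad
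|f_j(\upsilon)|\le C^{j+1}e^{-c|\upsilon|^\kappa}\quad(\upsilon\in\mathbb R).\tag{12}
$$

*Step 2: continuation from real directions.* Define
$$\Phi(p)=\eta+p\tau-\big((p-3)^2+\theta_1\big)\rho z_1.$$
Then $\Phi(p_*)=\eta+p_*\tau$. For real $p$, $\Phi(p)$ is a real affine function of $(t,x)$. Its linear part does not depend on $\theta_1$, because $\eta=\rho\ell_\theta$.

Apply Cauchy's formula on the rectangle $1\le\operatorname{Re}p\le5$, $0\le\operatorname{Im}p\le1+\sqrt{\theta_1}$, with the kernel
$$\mathcal K(p)=\frac{\exp\big(C_1R\,[\,i(p-p_*)-(p-p_*)^2/2\,]\big)}{2\pi i\,(p-p_*)}.$$
The bracket has real part at most $3/2$ on the base and at most $-1/2$ on the other three sides. On the rectangle $\operatorname{Im}\Phi\ge-CR$, since $\tau\ge0$. By (12), a sufficiently large constant $C_1$ gives
$$f_j(\Phi(p_*))=\int_1^5\mathcal K(p)f_j(\Phi(p))\,dp+O(e^{-R}),$$
and $|\mathcal K|\le e^{CR}$ on $[1,5]$.

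*Step 3: quadrature.* Replace $f_j\circ\Phi$ by its interpolant at $n=\lceil R^{1+2\delta}\rceil$ Chebyshev points $p_l\in[1,5]$. The integral becomes $\sum_lc_lf_j(\Phi(p_l))$, with $\sum_l|c_l|\le e^{CR}$.

If $\tau\le R^{1+\delta}$, then $f_j\circ\Phi$ is bounded by $\exp(CR^{1+\delta})$ on a fixed Bernstein ellipse. The quadrature error is at most $\exp(CR^{1+\delta}-cn)$.

If $\tau>R^{1+\delta}$, then $\Phi\ge\tau/2$ on $[1,5]$. By (12), both the integral and the sum are at most $\exp(CR-cR^{\kappa(1+\delta)})$.

In either case the error is $O(e^{-R})$. Differentiation in $(t,x)$ raises $j$ by one and introduces a polynomial in $p$ with coefficients $O(R^2)$. The same argument therefore applies to two derivatives. The errors remain negligible after multiplication by $P_j$.

We have approximated $V$ by polynomials in $(\tau,\mu)$ times ridge functions in $n$ directions. These directions are the same for all $\theta_1$. Sum over $\theta_1$, take real parts, and apply Lemma 9 once per direction. ∎

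There are $O(R^{(d-2)(1+\delta)}\log R)$ choices of $\rho,\theta_2,\dots,\theta_{d-1}$. The term (a) of Lemma 5 is covered by Lemma 10. In total, $O(R^{d-1+C\delta})$ ridge functions suffice to attain (4). This proves the upper bounds of Theorem 2 in the curved case.

### 5.3 Lower Bound in the Curved Case

With unrestricted neurons, a test function has to annihilate the network exactly.

*Proof of the lower bounds in Theorem 2, curved case.* Fix $v\in\mathcal R_m$ and $\mu$. Take $\chi$, $\chi_1$ and $Z_R$ from Lemma 4. Let $\varepsilon>0$ be a small constant such that $\chi_1=1$ within distance $2\varepsilon$ of $\operatorname{supp}\chi$.

The real homogeneous polynomials of degree $n$ on $\mathbb R^d$ form a space of dimension $N_n=\binom{n+d-1}{d-1}$. Take the least $n$ with $N_n\ge m/\varepsilon$, so that $n\asymp m^{1/(d-1)}$. Set $R=n^{1+\delta}$.

Let $(q_i)$ be a basis of the subspace vanishing at the spatial parts of the $m$ directions, orthonormal for the uniform probability on the sphere. Put $P=N_n^{-1}\sum_iq_i^2$. For an orthonormal basis of the whole space, this expression equals one on the sphere by rotation invariance. So $0\le P\le1$ on the sphere, and the mean of $P$ is at least $1-\varepsilon$.

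Let $\varphi$ be a smooth radial probability density, supported in the ball of radius $\varepsilon$, with $\hat\varphi\ge0$. Define $\Psi$ by
$$
\hat\Psi=\mathfrak m\,\widehat{\chi g},\qquad
\mathfrak m(\xi)=P(\xi)\left(\frac{1-\hat\varphi(\xi/n)}{|\xi|^2}\right)^n\Big|\frac\xi R\Big|^4\hat\varphi(\xi/R).
$$
The quotient is entire, because $\hat\varphi$ is an entire function of $\xi\cdot\xi$ with $\hat\varphi(0)=1$. By the Paley-Wiener theorem, $\Psi=P(\partial)\Psi_0$ for a smooth $\Psi_0$ supported where $\chi_1=1$. Since $P(\partial)\phi(w\cdot x)=P(w)\phi^{(2n)}(w\cdot x)$, the function $\Psi$ is orthogonal to $(v-u_{\rm loc})(t)$ for every $t$.

We have $0\le\mathfrak m\le|\xi/R|^4\hat\varphi(\xi/R)$. So (7) gives
$$\|\Psi\|_{L^2}\le CR^{-3/2},\qquad\|\Psi\|_{H^{-2}}\le CR^{-7/2}.$$
On $Z_R$ the factor $(1-\hat\varphi(\xi/n))^n$ tends to one uniformly. If $\varepsilon$ is small, then $\hat\varphi(\xi/R)\ge1/2$ on $Z_R$, and $P(\xi/|\xi|)$ has mean at least $1/2$ there. Thus $\int_{Z_R}\mathfrak m\ge cR^d$. Parseval's identity and Lemma 4 give
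$$\langle g,\Psi\rangle=\langle\chi_1g,\Psi\rangle\ge cR^{-3}-CR^{-4}\log R.$$

Since $u_{\rm loc}$ is smooth, $|\langle u_{\rm loc}(t),\Psi\rangle|\le CR^{-7/2}$. By (3),
$$\|u(t)-g\|_{L^2(\Omega)}\le Ct+C\sum_\rho\rho^{-3/2}\min(1,\rho^2t)\le Ct^{3/4}.$$
For $0\le t\le c'R^{-2}$ with $c'$ small, it follows that $\langle(u-v)(t),\Psi\rangle\ge cR^{-3}$. Therefore
$$\|(u-v)(t)\|_{L^2(\Omega)}^2\ge cR^{-3}.$$
Taking $t=0$ gives $\mathcal L_\mu(v)\ge cR^{-3}$. Integrating over $t$ gives $\mathcal E_\mu(v)\ge cR^{-5}$. Integration over $\mathcal P$ finishes the proof, as $\delta$ is arbitrary. ∎

### 5.4 Lower Bound in the Flat Case

The next lemma removes the ridge functions one at a time by filters that look only forward in time. Products of factors with one prescribed zero each are familiar from Turán-type inequalities for exponential sums [17].

**Lemma 12.** Fix $\varepsilon>0$ and $\psi\in C_c^\infty((0,\infty)\times\mathbb R)$. Let $H_R=[0,\varepsilon R]\times[-\varepsilon R,\varepsilon R]$. Uniformly over sums $f$ of $m\le R^{1/2-\delta}$ continuous ridge functions of $(\tau,\eta)$,
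$$|\langle f,\psi\rangle|\le o(1)\,\|f\|_{L^2(H_R)}.$$

*Proof.* The $j$-th ridge function is constant along some unit vector $\mathbf e_j$ with non-negative $\tau$-component. Let $Y$ be exponentially distributed with mean $\sqrt R$. Let $\pi_j$ be the law of $Y\mathbf e_j$, and let $\tilde\pi_j$ be its law conditional on $Y\le R^{(1+\delta)/2}$. With $\delta_0$ the Dirac mass at the origin, set
$$\Psi=\psi*(\delta_0-\tilde\pi_1)*\dots*(\delta_0-\tilde\pi_m).$$
This function is orthogonal to every ridge function in $f$. It is supported in $H_R$ for large $R$, because $mR^{(1+\delta)/2}\le R^{1-\delta/2}$.

We have $\hat\pi_j(\xi)=(1+i\sqrt R\,\xi\cdot\mathbf e_j)^{-1}$, so $|1-\hat\pi_j|\le1$. The transform of $\tilde\pi_j$ differs from $\hat\pi_j$ by at most $2\exp(-R^{\delta/2})$. Hence the conditioning changes the product of the multipliers by $o(1)$, uniformly in $\xi$. Moreover,
$$\Big|1-\prod_j(1-\hat\pi_j)\Big|^2\le2\sum_j|\hat\pi_j|.$$
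Integration against $|\hat\psi|^2$ gives
$$\|\Psi-\psi\|_{L^2}^2\le CmR^{-1/2}\log R+o(1)=o(1).$$
Finally, $\langle f,\psi\rangle=\langle f,\psi-\Psi\rangle$. ∎

*Proof of the lower bounds in Theorem 2, flat case.* Define $R$ by $m=R^{1/2-\delta}$. Fix $v\in\mathcal R_m$, $\mu$ and a value of $z$ near zero. The corresponding inputs $X$ form a straight line, parametrised affinely by $\ell$. For a small $\varepsilon$, the segments $|\ell|\le2\varepsilon$ lie in a fixed $\Omega'\Subset\Omega$.

For a function $f(t,\ell)$ put
$$f^\sharp(\tau,\eta)=R\,\Delta^3\big[f(\tau/R^2,\eta/R)\big],$$
where $\Delta$ is the forward difference in $\eta$ with step one. Then $(v-u_{\rm loc})^\sharp$ is a sum of $m$ ridge functions.

By smoothness, $u_{\rm loc}^\sharp$ and $u_0^\sharp$ tend to zero in $L^2(H_R)$. Lemma 3 gives
$$\|u_\rho^\sharp\|_{L^2(H_R)}\le C(R/\rho)^{5/2}\min(1,\rho/R)^3,$$
so $\|u^\sharp\|_{L^2(H_R)}\le C$.

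Locally uniformly, $Rg(\eta/R)\to K\eta_+$. The third difference of $\eta_+$ equals one at $\eta=-2$. Also $|u(t)-g|\le C\sqrt t$ by Lemma 3. Hence $u^\sharp\ge K/2$ on a fixed neighbourhood of $(0,-2)$ in the half-plane $\tau\ge0$. For a fixed non-zero $\psi\ge0$ supported in its interior, $\langle u^\sharp,\psi\rangle\ge c$.

Lemma 12, applied to $(v-u_{\rm loc})^\sharp$, now yields
$$c\le o(1)+C\|(u-v)^\sharp\|_{L^2(H_R)}.$$
Undo the scaling and integrate over $z$. The third difference of $u-v$, with step $1/R$ in $\ell$, has squared $L^2$-norm at least $cR^{-5}$. This squared norm is at most $C\mathcal E_\mu(v)$. It is also at most
$$CR^{-2}\|u-v\|^2_{L^2(0,T;H^1(\Omega'))}\le CR^{-2}\mathcal L_\mu(v),$$
by Lemma 6 and $c_{\rm bc}>0$. So $\mathcal E_\mu(v)\ge cR^{-5}$ and $\mathcal L_\mu(v)\ge cR^{-3}$. Integration over $\mathcal P$ completes the proof of Theorem 2, as $\delta$ is arbitrary. ∎

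## 6 Conclusions

We have determined the best exponents in the convergence theorem of the deep parametric PDE method for the basket call, for polynomially bounded and for unrestricted neurons. Up to factors $R^{o(1)}$, resolving frequency $R$ with polynomially bounded neurons costs a factor $R$ for time and a factor $R^{d-1}$ for a curved kink. The parameters add no power of $R$. Price inputs remove the factor $R^{d-1}$. Unrestricted ridge functions reduce the cost of time to $\sqrt R$ for a flat kink and remove it for a curved one.

The results are asymptotic in the width. Their constants depend on the dimension, and they say nothing about whether training finds the optimal network.

Two exponents remain open. For tanh networks with unrestricted output weights, our theorems place $D$ between $d-1$ and $d$ in the curved case, and between $1/2$ and $1$ in the flat case with a boundary term. For unrestricted ridge functions in the flat case without a boundary term, we have proved only the upper bound $m^{-6+o(1)}$ on the loss.

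## References

[1] C. Bayer, M. Siebenmorgen and R. Tempone. Smoothing the payoff for efficient computation of basket option prices. arXiv:1607.05572.

[2] M. V. Berry. Evanescent and real waves in quantum billiards and Gaussian beams. *J. Phys. A* 27, 1994.

[3] E. J. Candès. Ridgelets: estimating with ridge functions. *Ann. Statist.* 31, 2003.

[4] T. De Ryck and S. Mishra. Error analysis for physics-informed neural networks (PINNs) approximating Kolmogorov PDEs. *Adv. Comput. Math.* 48, 2022.

[5] D. Elbrächter, P. Grohs, A. Jentzen and C. Schwab. DNN expression rate analysis of high-dimensional PDEs: application to option pricing. arXiv:1809.07669.

[6] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[7] K. Glau and L. Wunderlich. The deep parametric PDE method: application to option pricing. arXiv:2012.06211.

[8] K. Glau and L. Wunderlich. Neural network expression rates and applications of the deep parametric PDE method in counterparty credit risk. *Ann. Oper. Res.*, 2023. doi:10.1007/s10479-023-05315-4.

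[9] L. Gonon. Random feature neural networks learn Black-Scholes type PDEs without curse of dimensionality. arXiv:2106.08900.

[10] L. Gonon and C. Schwab. Deep ReLU network expression rates for option prices in high-dimensional, exponential Lévy models. arXiv:2101.11897.

[11] P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, 1985.

[12] P. Grohs, F. Hornung, A. Jentzen and P. von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black-Scholes partial differential equations. arXiv:1809.02362.

[13] P. Grohs, S. Ibragimov, A. Jentzen and S. Koppensteiner. Lower bounds for artificial neural network approximations: a proof that shallow neural networks fail to overcome the curse of dimensionality. arXiv:2103.04488.

[14] V. Havin and B. Jöricke. *The Uncertainty Principle in Harmonic Analysis*. Springer, 1994.

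[15] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[16] V. N. Konovalov, D. Leviatan and V. E. Maiorov. Approximation by polynomials and ridge functions of classes of s-monotone radial functions. *J. Approx. Theory* 152, 2008.

[17] G. Kós. Two Turán type inequalities. *Acta Math. Hungar.* 119, 2008.

[18] V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99, 1999.

[19] T. Mao, L. Shi and H. Zhou. Convergence of least squares methods for PDEs on $\mathbb R^d$ with shallow ReLU$^k$ networks. arXiv:2610.14457.

[20] K. I. Oskolkov. Linear and nonlinear methods of relief approximation. *J. Math. Sci.* 155, 2008.

[21] R. T. Seeley. Extension of $C^\infty$ functions defined in a half space. *Proc. Amer. Math. Soc.* 15, 1964.

[22] J. W. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

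[23] C. D. Sogge. *Fourier Integrals in Classical Analysis*. Cambridge University Press, 1993.

[24] L. Venturi, S. Jelassi, T. Ozuch and J. Bruna. Depth separation beyond radial functions. arXiv:2102.01621.
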